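# On Nested Excess-Mass Clusters and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly scoring functions can be built by maximizing an empirical excess mass at several levels and stacking the maximizers. This is attractive because the maximizers come out nested. We determine what this automatic nestedness costs. The regularizers that provide it are the submodular ones, which include partitions, order restrictions and total variation on any graph. We prove that in dimension $d\ge2$, every such regularizer has an excess-mass risk of order at least $n^{-\min\{4/(d+5),\,2/d\}}$ on one fixed family of $C^\infty$ densities with $2d+1$ parameters. An explicit penalty attains this rate up to logarithmic factors, so the exponent is exact. In particular, the rate $n^{-1/2}$ available for VC classes is incompatible with automatic nestedness when $d\ge4$.

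## 1 Introduction

When only a few observations can be inspected, one wants to examine the most abnormal first. For data with distribution $F$ and density $f$, the ideal order is described by the sets $\Omega_t^*=\{f>t\}$. Each of them maximizes the excess mass $H_t(A)=F(A)-t|A|$, where $|A|$ is the Lebesgue measure of $A$. The maximal value $\mathrm{EM}^*(t)$ defines the optimal Excess-Mass curve.

Goix, Sabourin and Clémençon [6] build a scoring function by maximizing the empirical version of $H_t$ over a class $\mathcal G$, for a range of levels $t$. They stress two advantages. First, the error is of order $n^{-1/2}$ when $\mathcal G$ is a VC class containing the $\Omega_t^*$. Second, the empirical maximizers can be taken nested (their Proposition 3), so nothing is lost in assembling them into a score.

The proof of the second property uses the union and the intersection of two maximizers as competitors. It therefore tacitly requires $\mathcal G$ to be a *lattice*, that is, stable under both operations. This holds for the unions of hypercubes used in the experiments of [6], but not for balls or half-spaces. Can both advantages be had at once? More generally, *how accurate can excess-mass maximization be if its solutions are automatically nested?*

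We answer this question for arbitrary penalties, a constraint being a penalty with values in $\{0,\infty\}$. Our main result is a lower bound that holds for all penalties with the nestedness property. It holds on a smooth parametric model, even if the penalty is designed for that model. Its exponent tends to zero with $d$, changes form at $d=5$, and cannot be improved.

Section 2 reviews earlier work. Section 3 describes the procedures under study, and Section 4 states the lower bound. Section 5 gives a matching penalty and treats lattices separately. The proofs are in the Technical Details section.

## 2 Background and related work

We work on $\mathcal X=[0,1]^d$ with $d\ge 2$. The sample $X_1,\dots,X_n$ is i.i.d. with law $F$, and $F_n$ is its empirical measure. Positive constants $c,C$ depend only on $d$ and may change from line to line. All rate statements are for $n\ge n_0(d)$.

A set function $p$ is *submodular* if $p(A\cup B)+p(A\cap B)\le p(A)+p(B)$. Let $U_j$ be the set of points lying in at least $j$ of the sets $A_1,\dots,A_k$. Repeatedly replacing pairs by their union and intersection gives
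$$\sum_{j=1}^k p(U_j)\le\sum_{i=1}^k p(A_i).\tag{1}$$

Excess-mass clusters, and the *silhouette* obtained by stacking them, were studied by Polonik [11, 12]. The link between submodularity and monotone solutions is due to Topkis [17], with converses by Milgrom and Shannon [10]. Bach [1] proposed general submodular functions as regularizers of level sets. On a finite partition, the silhouette is the least squares estimator penalized by $s\mapsto\int_0^\infty p(\{s>t\})\,dt$; see [1, 2].

Particular members of this family have been analyzed in depth, notably total variation denoising [3, 8, 16, 18] and isotonic regression [7]. The lower bounds in these works concern a given estimator, linear smoothers, or minimax risks over nonparametric classes. The minimax bounds for level sets in [14] are also nonparametric. We know of no earlier rate barrier that covers all submodular penalties on a parametric model.

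Three ideas in our proofs are borrowed. Testing a positive kernel against quadratic functions goes back to Korovkin [9]. Lemma 3 is Razborov's argument on submodular complexity measures [13]. Lemma 4 adapts to Poisson noise the shift method developed for random minimal surfaces by Dembin, Elboim, Hadas and Peled [4] and by Dembin, Elboim and Peled [5]. Our threshold $d=5$ corresponds to their critical surface dimension four.

## 3 Automatically nested clusters

**Definition 1 (Penalized clusters).** A *penalty* is a deterministic map $\mathrm{pen}$ from the Borel subsets of $\mathcal X$ to $[0,\infty]$ with $\mathrm{pen}(\emptyset)=0$. It may depend on $n$. For a finite measure $Q$ and $t>0$, a *$t$-cluster* $\Omega_t(Q)$ is a maximizer of
$$J_{Q,t}(A)=Q(A)-t|A|-\mathrm{pen}(A).$$

The following proposition is a version of the classical results in [10, 17].

**Proposition 1 (Nestedness and submodularity).** *Consider a penalty on the subsets of a finite set of cells. It is submodular if and only if, for all positive weights $Q,\mu$ on the cells and all $t>t'>0$, every maximizer of $Q-t\mu-\mathrm{pen}$ is contained in every maximizer of $Q-t'\mu-\mathrm{pen}$.*

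We therefore consider penalties satisfying two assumptions.

$\mathbf{P_1}$ *The penalty is submodular.*

$\mathbf{P_2}$ *For $Q=n^{-1}\sum_{i\le n'}\delta_{x_i}$ with $n'\le n$, clusters exist. They are selected so that $\mathbf 1\{x\in\Omega_t(Q)\}$ is jointly measurable in $x$, $t$ and the $x_i$.*

Assumption $\mathbf{P_2}$ is harmless: such a selection exists whenever the penalty is finite on only finitely many sets.

Define the silhouette, truncated at a height above all the densities we consider, by
$$s_Q(x)=\int_0^2\mathbf 1\{x\in\Omega_t(Q)\}\,dt.$$
We write $\hat\Omega_t=\Omega_t(F_n)$, $\hat s=s_{F_n}$ and $e_n=\int|\hat s-f|$.

**Lemma 1 (Properties of the silhouette).** *Assume $\mathbf{P_1}$ and $\mathbf{P_2}$.*

*(i) Up to null sets, clusters decrease with $t$, and $\{s_Q>t\}\subset\Omega_t(Q)\subset\{s_Q\ge t\}$ for $0<t\le2$. If $Q\le Q'$, then $s_Q\le s_{Q'}$ almost everywhere.*

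*(ii) Let $Q'=Q+\delta_y/n$ and $D_u=\{s_Q\le u<s_{Q'}\}$. Then $n\int_0^2|D_u|\,du\le1$, and $|D_u|=0$ for almost every $u<s_Q(y)$.*

*(iii) For every Borel set $A$ and every $0<t<2$,*
$$\mathrm{pen}(A)\ge(F_n-F)(A)-2e_n,\qquad \mathrm{pen}(\hat\Omega_t)\le(F_n-F)(\hat\Omega_t)+e_n.$$

Assertion (ii) says that a new observation adds mass at most $1/n$ to the silhouette, and only at heights above its own current score.

**Definition 2 (Excess-mass risk).**
$$\mathcal R(\mathrm{pen},f)=\sup_{\min f\le t\le\max f}\mathbb E\big[\mathrm{EM}^*(t)-H_t(\hat\Omega_t)\big].$$

The quantity in brackets is the one bounded in the proofs of [6]. It equals $\int_{\hat\Omega_t\Delta\Omega_t^*}|f-t|$.

All our densities satisfy $1/4\le f\le7/4$ and $|\{|f-t|\le r\}|\le3r$ for all $t,r>0$. For $t$ in the range of $f$, this gives $\mathbb E|\hat\Omega_t\Delta\Omega_t^*|\le 3r+\mathcal R/r$. Nestedness extends the bound to all other levels. Taking $r=\sqrt{\mathcal R}$ and then integrating over $t\in(0,2)$, we obtain
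$$\sup_{t>0}\mathbb E|\hat\Omega_t\Delta\Omega_t^*|\le4\sqrt{\mathcal R},\qquad \mathbb E\,e_n\le8\sqrt{\mathcal R}.\tag{2}$$

## 4 A lower bound for all submodular penalties

Write $x=(w,z)\in[0,1]^{d-1}\times[0,1]$ and $f_0(x)=3/2-z$. Let $\mathcal F$ be the set of densities $f$ such that:

- $f$ is $C^2$ as a $1$-periodic function of the coordinates of $w$ and a function of $z\in[0,1]$;
- $f$ is constant on each of the faces $z=0$ and $z=1$;
- $f-f_0$ and its partial derivatives of order at most two are bounded by $1/4$ in absolute value.

We now define a parametric submodel. Fix a $C^\infty$ probability density $b$, compactly supported in the open cube and symmetric about its center. Put $\xi(x)=x-(\frac12,\dots,\frac12)$, $\sigma^2=\int b|\xi|^2$, and
$$\psi_0=b\,(\sigma^2-|\xi|^2),\qquad \psi_j=b\,\xi_j\quad(1\le j\le d).$$
Fix also a $C^\infty$ function $\beta:[0,1]\to[0,1]$ that equals $1$ on $[0.6,0.9]$ and vanishes near $0$ and $1$. Let $\mathcal V$ be the span of the $2d+1$ functions
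$$\psi_0,\dots,\psi_d,\qquad z-\tfrac12,\qquad \beta(z)\cos(2\pi w_j)\quad(1\le j<d),$$
all of which have integral zero. Set
$$\mathcal F_0=\mathcal F\cap(f_0+\mathcal V),\qquad r_n=n^{-\min\{2/(d+5),\ 1/d\}}.$$

**Theorem 1 (The price of automatic nestedness).** *Every penalty satisfying $\mathbf{P_1}$ and $\mathbf{P_2}$ obeys*
$$\sup_{f\in\mathcal F_0}\mathbb E\int|\hat s-f|\ \ge\ c\,r_n,\qquad \sup_{f\in\mathcal F_0}\mathcal R(\mathrm{pen},f)\ \ge\ c\,r_n^2.$$

The two exponents have different causes. Suppose the silhouette has accuracy $\varepsilon$. Then the score at a point must respond mainly to observations in a disc of radius $\sqrt\varepsilon$ and thickness $\varepsilon$. This requires $n\varepsilon^2\varepsilon^{(d+1)/2}\ge c$.

Moreover, a submodular penalty that is small near the true level sets is also small near all thin checkerboards of mesh comparable to $\varepsilon$. These overfit unless $n\varepsilon^d\ge c$.

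**Remark 1 (The model itself is easy).** The level sets of $\mathcal F_0$ come from a finite-dimensional space of functions, so they form a VC class. Unpenalized maximization over this class has risk $O(n^{-1/2})$ by the argument of [6], with no guarantee of nestedness. Estimating the $2d+1$ coefficients by empirical moments and thresholding the fitted density gives nested sets with risk $O(1/n)$. What is costly is thus obtaining nestedness from the optimization problem itself. Note that $r_n^2\gg n^{-1/2}$ exactly when $d\ge4$.

**Remark 2 (Scope).** The penalty may depend on $n$ and on $\mathcal F_0$, but not on the sample or on $t$. Each cluster is evaluated at the level for which it was computed. We claim no lower bound for the curve $\mathrm{EM}_{\hat s}$ of [6], in which the threshold is chosen anew with knowledge of $F$.

## 5 Extensions - Further results

### 5.1 A penalty attaining the bound

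Let $m=\lceil1/r_n\rceil$. Divide $[0,1]^{d-1}$ into cubes $I_j$ of side $1/m$, indexed by the discrete torus $\mathbb T=(\mathbb Z/m\mathbb Z)^{d-1}$. For $\varphi\in[0,1]^{\mathbb T}$, set
$$A_\varphi=\bigcup_{j} I_j\times(0,\varphi_j],\qquad \mathrm{pen}(A_\varphi)=\frac{m^{2-d}}2\sum_{j\sim k}(\varphi_j-\varphi_k)^2,\tag{3}$$
where the sum runs over the edges of $\mathbb T$. All other sets have infinite penalty.

This penalty is submodular. The criterion is upper semicontinuous in $\varphi$, so it has a largest maximizer, which provides the selection in $\mathbf{P_2}$.

**Theorem 2 (Sharpness).** *The penalty (3) satisfies $\sup_{f\in\mathcal F}\mathcal R(\mathrm{pen},f)\le C\,r_n^2\log^6n$.*

The best exponent is therefore the same on the parametric model $\mathcal F_0$ as on the whole class $\mathcal F$.

### 5.2 Lattices of sets

For a lattice $\mathcal G$ containing $\emptyset$, let $\mathrm{pen}_{\mathcal G}$ equal $0$ on $\mathcal G$ and $\infty$ elsewhere. This gives the clusters of [6]. When the model contains opposite gradients, no lattice has a better rate than their hypercubes.

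**Theorem 3 (Optimality of hypercubes).** *Let $\mathcal F_1$ consist of the $2d$ densities $1\pm(x_j-\frac12)$. For every lattice $\mathcal G\ni\emptyset$ satisfying $\mathbf{P_2}$,*
$$\max_{f\in\mathcal F_1}\mathcal R(\mathrm{pen}_{\mathcal G},f)\ge c\,n^{-2/(d+2)}.$$
*This order is attained by the unions of hypercubes of side $1/\lceil n^{1/(d+2)}\rceil$.*

## 6 Conclusion

Automatic nestedness of empirical clusters amounts to submodularity of the regularizer. It limits the excess-mass risk to $n^{-\min\{4/(d+5),2/d\}}$, even on a smooth parametric model, and this exponent is attained. To do better, one must let the penalty depend on the level or on the data, post-process the clusters, or use a different construction such as plug-in estimation.

## Technical Details

### Proof of Lemma 1

(i) Let $Q\le Q'$ and $t>t'$, and let $A,A'$ maximize $J_{Q,t}$ and $J_{Q',t'}$ respectively. By submodularity,
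$$0\ge J_{Q',t'}(A\cup A')-J_{Q',t'}(A')\ge J_{Q,t}(A)-J_{Q,t}(A\cap A')+(t-t')|A\setminus A'|.$$
Hence $|A\setminus A'|=0$. The assertions follow by Fubini's theorem.

(ii) The function $\Psi_Q(t)=\max J_{Q,t}$ is convex, with subgradient $-|\Omega_t(Q)|$. So $g=n(\Psi_{Q'}-\Psi_Q)$ is Lipschitz, with derivative $-n|D_u|$ at almost every $u\in(0,2)$. Since $0\le g\le1$, the first claim follows.

Also, $g(u)=1$ whenever $y\in\Omega_u(Q)$, and such levels $u\in(0,2)$ form a set of measure $s_Q(y)$. As $g$ is nonincreasing, it equals $1$ on $(0,s_Q(y))$. This gives the second claim.

(iii) Write $\Psi=\Psi_{F_n}$. We have $0\le\Psi\le1$ and $\Psi(t)=\Psi(2)+\int(\hat s-t)_+$. Letting $t\to0$ gives $0\le\Psi(2)\le1-\int\hat s\le e_n$. The second inequality now follows from
$$\mathrm{pen}(\hat\Omega_t)=F_n(\hat\Omega_t)-\int_{\hat\Omega_t}\hat s-\Psi(2).$$

For the first, put $\Phi=F_n-\mathrm{pen}$. Submodularity and the optimality of $\hat\Omega_u$ give, for every $B$,
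$$\Phi(B)\le\Phi(B\cap\hat\Omega_u)+u|B\setminus\hat\Omega_u|.$$
Starting from $A$, apply this successively at $u=2/k,4/k,\dots,2$. Bound the last term by $\Phi(B)\le\Psi(2)+2|B|$. Almost every point removed at level $u$ has $\hat s\ge u-2/k$, and almost every remaining point has $\hat s=2$. Thus $\Phi(A)\le\Psi(2)+\int_A\hat s+2/k$. Let $k\to\infty$. ∎

### Proof of Proposition 1

The computation in Lemma 1(i) shows that submodularity implies nestedness.

Conversely, any two weight vectors with $y<y'$ coordinatewise can be written as $Q-t\mu$ and $Q-(t-1)\mu$, with $\mu=y'-y$ and $t$ large. Let $A,B$ have finite penalty, and define
$$\Psi_1(u)=\max_{T\subset A\setminus B}\{u\,\#T-\mathrm{pen}((A\cap B)\cup T)\},\qquad \Psi_2(u)=\max_{T\subset A\setminus B}\{u\,\#T-\mathrm{pen}(B\cup T)\}.$$
Both problems are obtained by giving very large positive or negative weights to the cells outside $A\setminus B$. These weights can be taken strictly larger in the second problem.

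Nestedness then shows that maximizers for $\Psi_1(u)$ are contained in those for $\Psi_2(u')$ whenever $u<u'$. Comparing slopes, $\Psi_2-\Psi_1$ is nondecreasing. Its limits at $-\infty$ and $+\infty$ are $\mathrm{pen}(A\cap B)-\mathrm{pen}(B)$ and $\mathrm{pen}(A)-\mathrm{pen}(A\cup B)$. ∎

### Proof of Theorem 1: the first exponent

Put $\varepsilon=n^{-1/2}+\sup_{f\in\mathcal F_0}\mathbb E\,e_n$. By (2), and since $n^{-1/2}=o(r_n)$, it suffices to prove that $\varepsilon\ge cn^{-2/(d+5)}$ and $\varepsilon\ge cn^{-1/d}$. We may assume that $\varepsilon$ is below a small constant.

*Step 1: the response to one observation.* Let $f_\theta=f_0+\sum_{j=0}^d\theta_j\psi_j$. Let $\pi$ be a fixed smooth probability density on $\mathbb R^{d+1}$, supported in a ball on which $f_\theta\in\mathcal F_0$. With $Q=n^{-1}\sum_{i<n}\delta_{X_i}$ and $0<u<2$, define
$$p_\theta(x,u)=\mathbb P_\theta(\hat s(x)>u),\qquad k_\theta(y,x,u)=n\,\mathbb P_\theta\big(s_Q(x)\le u<s_{Q+\delta_y/n}(x)\big).$$
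Differentiate the product density, and use $\int\psi_j=0$ and Lemma 1(i). For almost every $x$, this gives
$$\partial_{\theta_j}p_\theta(x,u)=\int\psi_j(y)\,k_\theta(y,x,u)\,dy.$$
We also have $\iint|p_\theta(x,u)-\mathbf 1\{u<f_\theta(x)\}|\,dx\,du=\mathbb E_\theta e_n\le\varepsilon$.

Let $\chi(\theta,x,u)$ be a fixed bounded Lipschitz function. Integrating by parts in $\theta_j$,
$$\begin{aligned}\int\chi\,\psi_j(y)\,\pi\,k_\theta\ d\theta\,dy\,dx\,du&=-\int\partial_{\theta_j}(\pi\chi)\,\mathbf 1\{u<f_\theta(x)\}\,d\theta\,dx\,du+O(\varepsilon)\\&=\int\pi(\theta)\,\chi(\theta,x,f_\theta(x))\,\psi_j(x)\,d\theta\,dx+O(\varepsilon).\end{aligned}\tag{4}$$

Let $M$ be the positive measure with density $\pi(\theta)b(y)k_\theta(y,x,u)$. Its total mass is at most $1$, by Lemma 1(ii).

*Step 2: the response is local.* Put $q(x)=\sigma^2+|\xi(x)|^2$, $a_0=1/q$ and $a_j=2\xi_j/q$ for $j\ge1$. Expanding the square shows that
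$$b(y)=b(y)\frac{|y-x|^2}{q(x)}+\sum_{j=0}^da_j(x)\psi_j(y).$$
In particular $\sum_ja_j(x)\psi_j(x)=b(x)$. Applying (4) to each $\chi a_j$ and summing,
$$\int\chi\,dM=\int\chi\,\frac{|y-x|^2}{q(x)}\,dM+\int\pi(\theta)\,b(x)\,\chi(\theta,x,f_\theta(x))\,d\theta\,dx+O(\varepsilon).\tag{5}$$
Take first $\chi=1$, using $\int dM\le 1$, and then $\chi=|u-f_\theta(x)|$. We obtain
$$\int dM\ge1-C\varepsilon,\qquad\int|y-x|^2\,dM\le C\varepsilon,\qquad\int|u-f_\theta(x)|\,dM\le C\varepsilon.\tag{6}$$

*Step 3: the response follows the level sets.* For $j\ge1$, subtract (5), applied to $\chi\,\xi_j(x)$, from (4). By (6), this gives $\int\chi\,(y_j-x_j)\,dM=O(\varepsilon)$. With $\chi=\partial_{x_j}f_\theta(x)$, Taylor's formula and (6) yield
$$\int\big(f_\theta(y)-f_\theta(x)\big)\,dM=O(\varepsilon).\tag{7}$$

On the other hand, Lemma 1(ii) and the bound $\int|\hat s-s_Q|\le1/n$ give
$$\int(f_\theta(y)-u)_+\,dM\le\int\pi(\theta)\,\mathbb E_\theta\!\int b\,(f_\theta-s_Q)_+\ d\theta\le C\varepsilon.$$
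By (6), the positive part of $f_\theta(y)-f_\theta(x)$ therefore has integral at most $C\varepsilon$. By (7), so does its absolute value.

Markov's inequality now shows that $M$ gives mass at least $1/2$ to the set where $|u-f_\theta(x)|\le C\varepsilon$ and $y$ belongs to
$$S_{\theta,x}=\{y:\ |y-x|^2+|f_\theta(y)-f_\theta(x)|\le C\varepsilon\}.$$
Since $\partial_zf_\theta\le-3/4$, we have $|S_{\theta,x}|\le C\varepsilon^{(d+1)/2}$.

*Step 4: a small set carries little information.* Fix $(\theta,x,u)$. Put $T=\mathbf 1\{\hat s(x)>u\}$ and $\bar k=\int k_\theta(y,x,u)f_\theta(y)\,dy$. Then
$$k_\theta(y,x,u)-\bar k=n\big(\mathbb E_\theta[T\mid X_n=y]-\mathbb E_\theta T\big).$$
The $n$ variables $\mathbb E_\theta[T\mid X_i]-\mathbb E_\theta T$ are mutually orthogonal projections of $T$, whose variance is at most $1/4$. As $f_\theta\ge1/4$, it follows that $\int(k_\theta-\bar k)^2dy\le n$. Hence, for every set $S$,
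$$\int_Sk_\theta\,dy\le\sqrt{n|S|}+|S|\,\bar k.$$

Lemma 1(ii) gives $\iint\bar k\,dx\,du\le1$. Integrating over the set found in Step 3,
$$\tfrac12\le C\varepsilon\sqrt{n\,\varepsilon^{(d+1)/2}}+C\varepsilon^{(d+1)/2}.$$
Thus $\varepsilon\ge cn^{-2/(d+5)}$. ∎

### Proof of Theorem 1: the second exponent

We use the densities $f_0$,
$$f_+=f_0+\tfrac14(z-\tfrac12),\qquad f_{j,\pm}=f_0\pm a\beta(z)\cos(2\pi w_j)\quad(1\le j<d),$$
where $0<a\le1/100$ is fixed so that all belong to $\mathcal F_0$. For $v\in[0.7,0.8]$, the level sets of $f_0$ and $f_{j,\pm}$ at $t=3/2-v$ are
$$S(v)=\{z<v\},\qquad T_{j,\pm}(v)=\{z<v\pm a\cos(2\pi w_j)\}.$$

As for the noisy cuts of [1], we regularize the penalty:
$$\Gamma(B)=\inf_A\{\mathrm{pen}(A)+2|A\Delta B|\}.$$
This function is finite and nonnegative, and $|\Gamma(B)-\Gamma(B')|\le2|B\Delta B'|$. It is submodular because $|A\Delta B|$ is jointly submodular in $(A,B)$.

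An empirical cluster may have a large penalty because it reaches out to capture sample points. The next lemma removes this effect.

**Lemma 2 (True level sets are cheap).** *Let $f$ be $f_0$ or some $f_{j,\pm}$. Let $t=3/2-v$ with $v\in[0.7,0.8]$, and put $\Omega=\{f>t\}$ and $\omega=\mathbb E_f|\hat\Omega_t\Delta\Omega|$. Then $\Gamma(\Omega)\le C(\varepsilon+\omega)$.*

*Proof.* Let $k=40$. Outside $\Omega$ we have $z\ge0.69$, hence $f\le\frac{k-1}kf_+$.

Draw a sample $Y_1,\dots,Y_n$ from $f_+$. Mark each $Y_l\notin\Omega$ with probability $\frac k{k-1}f(Y_l)/f_+(Y_l)$, and give it an independent uniform label in $\{1,\dots,k\}$. For $i\le k$, let $X_l^i=Y_l$ if $Y_l$ is marked and its label is not $i$. Otherwise, let $X_l^i$ be a fresh draw from $F(\cdot\mid\Omega)$.

Each $(X^i_l)_{l\le n}$ is an i.i.d. sample from $f$. Let $A_i$ be its $t$-cluster, and define $U_j$ as in (1). Superscripts will indicate the sample used. Lemma 1(iii) gives
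$$\mathrm{pen}(A_i)\le F_n^i(A_i\setminus\Omega)+\Big[|(F_n^i-F)(\Omega)|+2|\Omega\setminus A_i|+e_n^i\Big],$$
$$\mathrm{pen}(U_j)\ge F_n^+(U_j\setminus\Omega)-\Big[|(F_n^+-F^+)(\Omega)|+F_n^+(\Omega\setminus U_j)+2|U_j\setminus\Omega|+2e_n^+\Big].$$

Both brackets have expectation at most $C(\varepsilon+\omega)$. Indeed, $|U_j\Delta\Omega|\le\sum_i|A_i\Delta\Omega|$. Moreover, given the $X_l^i$ and the set of indices with $Y_l\in\Omega$, these $Y_l$ have law $F^+(\cdot\mid\Omega)$. Hence $\mathbb EF_n^+(\Omega\setminus U_j)\le4\,\mathbb E|\Omega\setminus U_j|$.

Each $Y_l\notin\Omega$ is used by at most $k-1$ samples, so
$$\sum_{i\le k}F_n^i(A_i\setminus\Omega)\le\sum_{j\le k-1}F_n^+(U_j\setminus\Omega).$$
By (1), $\mathrm{pen}(U_k)\le\sum_{i\le k}\mathrm{pen}(A_i)-\sum_{j<k}\mathrm{pen}(U_j)$, which is therefore at most the sum of the brackets. Now use $\Gamma(\Omega)\le\mathrm{pen}(U_k)+2|U_k\Delta\Omega|$ and take expectations. ∎

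**Lemma 3 (After Razborov [13]).** *Let $p$ be finite, nonnegative and submodular, with $p(\emptyset)=0$ and $p(B^c)=p(B)$. Every set $B$ in the algebra generated by $V_1,\dots,V_N$ satisfies $p(B)\le4\sum_ip(V_i)$.*

*Proof.* Let $U,U'$ be independent uniform elements of the algebra generated by $V_1,\dots,V_i$. Put $\mu_i=\mathbb Ep(U)$, so that $\mu_0=0$. With $V=V_{i+1}$, the set
$$(U\cap V)\cup(U'\cap V^c)=(U\cup V^c)\cap(U'\cup V)$$
is uniform in the next algebra. Since $p$ is subadditive for unions and for intersections,
$$2\mu_{i+1}\le\mathbb E\big[p(U\cap V)+p(U\cup V)+p(U\cap V^c)+p(U\cup V^c)\big]\le2\mu_i+2p(V).$$
Hence $\mu_N\le\sum_ip(V_i)$.

For $U$ uniform in the full algebra, $U''=U\Delta B$ is also uniform, and $B=U\Delta U''$. So $p(B)\le2p(U)+2p(U'')$. Take expectations. ∎

Let $K$ be a large integer, to be fixed depending only on $d$, and put $h=K\varepsilon$. Below, $c$ and $C$ do not depend on $K$. We may assume that $Kh$ is below a small constant, since otherwise $\varepsilon\ge c/K^2$.

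*Step 1: slabs.* Put $\gamma(v)=\Gamma(S(v))+\sum_{j,\pm}\Gamma(T_{j,\pm}(v))$. The quantity $\omega$ of Lemma 2 has integral at most $\varepsilon$ over $t$. Therefore $\int_{0.7}^{0.8}\gamma\le C\varepsilon$. Choose a grid $v_\ell=v_0+\ell h$, $\ell\in\mathbb Z$, such that the values $\gamma_\ell=\gamma(v_\ell)$ satisfy
$$\sum_{\ell:\ v_\ell\in[0.7,0.8]}\gamma_\ell\le C\varepsilon/h=C/K.\tag{8}$$
Then choose $v_{\ell_0}\in[0.72,0.73]$ and $v_{\ell_1}\in[0.77,0.78]$ with $\gamma_{\ell_0},\gamma_{\ell_1}\le C\varepsilon$.

Write $S_\ell=S(v_\ell)$, $\Lambda_\ell=S_{\ell+1}\setminus S_\ell$ and $\bar\Gamma_\ell=\frac12(\Gamma(S_\ell)+\Gamma(S_{\ell+1}))$. For any set $A$, put $A^{[\ell]}=S_\ell\cup(A\cap\Lambda_\ell)$ and
$$p_\ell(A)=\Gamma(A^{[\ell]})+\Gamma((A^c)^{[\ell]})-2\bar\Gamma_\ell.$$
By submodularity of $\Gamma$, each $p_\ell$ satisfies the assumptions of Lemma 3.

Apply (1) to $A,S_r,\dots,S_{r'}$. The resulting sets are $A\cap S_r$, $A\cup S_{r'}$ and the $A^{[\ell]}$ for $r\le\ell<r'$. Dropping the first two gives
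$$\sum_{\ell=r}^{r'-1}\big(\Gamma(A^{[\ell]})-\bar\Gamma_\ell\big)\le\Gamma(A)+\tfrac12\big(\Gamma(S_r)+\Gamma(S_{r'})\big).\tag{9}$$

*Step 2: vertical cuts are cheap.* Let $\eta_j(w)=\lfloor a\cos(2\pi w_j)/h\rfloor$, and put $V_{j,i}=\{\eta_j>i\}$ for integers $0\le i\le a/(2h)$. The staircase $\{z<v_k\pm h\eta_j(w)\}$ differs from $T_{j,\pm}(v_k)$ by measure at most $h$. On $\Lambda_\ell$, the $+$ staircase coincides with $V_{j,\ell-k}$, and the $-$ staircase with $V_{j,k-\ell-1}^c$.

Fix $j$ and sum $p_\ell(V_{j,i})$ over $\ell_0\le\ell<\ell_1$ and over $i$. Group the terms $\Gamma(V_{j,i}^{[\ell]})-\bar\Gamma_\ell$ along the diagonals $k=\ell-i$. Group the terms involving complements along the diagonals $k=\ell+i+1$. In both cases $v_k\in[0.7,0.8]$.

By (9), a diagonal with range $r\le\ell<r'$ contributes at most $\gamma_k+2h+\gamma_r+\gamma_{r'}$. There are at most $C/h$ diagonals. Each index other than $\ell_0,\ell_1$ is an endpoint of at most four of them. By (8) and the choice of $\ell_0,\ell_1$,
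$$\sum_{\ell,j,i}p_\ell(V_{j,i})\le C.$$

Keep only the indices $i$ in the cheapest residue class modulo $K$. This reduces the sum to at most $C/K$. There are at least $c/h$ slabs, so by (8) one of them satisfies
$$\bar\Gamma_\ell+\sum_{j}\sum_{i\text{ kept}}p_\ell(V_{j,i})\le Ch/K=C\varepsilon.$$
Fix this $\ell$. By Lemma 3 and $\Gamma\ge0$,
$$\Gamma(S_\ell\cup B)\le C\varepsilon\tag{10}$$
for every union $B$ of the cells into which the kept cuts divide $\Lambda_\ell$.

*Step 3: overfitting.* Let $F$ have density $f_0$. Consider the cells that lie between two consecutive kept cuts for every $j$. They cover the part of $\Lambda_\ell$ where all $\cos(2\pi w_j)$ lie in $[1/8,3/8]$, so their total probability is at least $ch$. On these cells the cosines have derivatives bounded away from zero, so each cell has probability at most $Ch(Kh)^{d-1}$.

Suppose this last quantity is at most $1/(4n)$. Merge the cells into blocks of probability between $1/(4n)$ and $1/(2n)$, discarding a remainder of probability less than $1/(4n)$. Let $B$ be the union of the blocks that contain an observation. Each block is occupied with probability at least $1/5$, and $h\ge n^{-1/2}$. Hence $\mathbb EF(B)\ge ch$.

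Let $\mathcal A$ be the finite $\sigma$-field recording, for each observation, whether it lies in $S_\ell$, in a given block, or elsewhere. Given $\mathcal A$, the mean of $F_n$ is at least $2F$ on $B$, and equals $(F_n(S_\ell)/F(S_\ell))\,F$ on $S_\ell$. So, for any Borel set $A$,
$$\mathbb E[(F_n-F)(A)\mid\mathcal A]\ge F(B)-2|A\Delta(S_\ell\cup B)|-|(F_n-F)(S_\ell)|.$$
Apply Lemma 1(iii), and take the infimum over $A$ on each atom of $\mathcal A$:
$$\Gamma(S_\ell\cup B)\ge F(B)-|(F_n-F)(S_\ell)|-2\,\mathbb E[e_n\mid\mathcal A].$$

Taking expectations and using (10) gives $C\varepsilon\ge cK\varepsilon-3\varepsilon$. This is false once $K$ is a large enough constant. For such $K$ we must have $Ch(Kh)^{d-1}>1/(4n)$. Thus $\varepsilon$ is at least a constant multiple of $n^{-1/d}$, which completes the proof of Theorem 1. ∎

### Proof of Theorem 2

Put $\nu=nm^{1-d}$. Let $L$ be the Laplacian of $\mathbb T$, so that $\langle\varphi,L\varphi\rangle=\sum_{j\sim k}(\varphi_j-\varphi_k)^2$, and put $\mathsf A=\frac18\mathrm{Id}+mL$. The choice of $m$ ensures that
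$$m^{(d+5)/2}+m^d\le Cn.\tag{11}$$

We first study a homogeneous problem. Let $\Pi_j$, $j\in\mathbb T$, be independent Poisson processes on $\mathbb R$ of rate $\tau\nu$, with $0<\tau\le2$. Put $W_j(z)=\Pi_j(0,z]/\nu-\tau z$, where the count is taken negatively for $z<0$.

**Lemma 4 (Height of the homogeneous maximizer).** *Let $\phi$ be the largest maximizer over $\mathbb R^{\mathbb T}$ of $\sum_jW_j(\phi_j)-\frac12\langle\phi,\mathsf A\phi\rangle$. Then $\max_j|\phi_j|\le r_n\log^3n$ with probability at least $1-Cn^{-4}$.*

*Proof.* Let $p=\lceil5\log n\rceil$, and let $\|\cdot\|$ be the $L^p(\mathbb P)$ norm. For $0<\alpha\le1$, the exponential martingales of the Poisson process with parameters $\pm\alpha/2$ give
$$\mathbb P\Big(\sup_z\{|W_j(z)|-\alpha|z|\}>y\Big)\le4\exp(-\nu\alpha y/2).$$
In particular $\phi$ exists, and comparison with the zero vector shows that it has all moments.

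Put $U=\|\phi_j\|+p/\nu$, which does not depend on $j$. Take $\alpha=\sqrt{p/(\nu U)}$. For any random variable $Z$ with $\|Z\|\le U$, whatever its dependence on $W$, we obtain
$$\|W_j(Z)\|\le\alpha U+Cp/(\nu\alpha)\le C\sqrt{pU/\nu}.\tag{12}$$

Let $\mathcal E(W)$ be the maximal value. Replacing $W_j$ by an independent copy $W_j'$ changes $\mathcal E$ by at most $|W_j-W_j'|$, evaluated at the $j$th coordinate of the old or the new maximizer. By (12), this change has norm at most $C\sqrt{pU/\nu}$. Martingale differences $d_i$ satisfy $\|\sum d_i\|^2\le(p-1)\sum\|d_i\|^2$ for $p\ge2$; see [15]. Hence, for $S\subset\mathbb T$,
$$\big\|\mathcal E(W)-\mathbb E[\mathcal E(W)\mid (W_j)_{j\notin S}]\big\|\le Cp\sqrt{U\,\#S/\nu}.\tag{13}$$

Let $g$ be a deterministic vector supported in $S$, with $\max_j|g_j|\le U$. The processes $W_j^g(z)=W_j(z-g_j)-W_j(-g_j)$ have the law of $W$ and agree with it outside $S$. Using $\phi+g$ as a competitor for $W^g$,
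$$-\langle\phi,\mathsf Ag\rangle\le\tfrac12\langle g,\mathsf Ag\rangle+\mathcal E(W^g)-\mathcal E(W)+\sum_{j\in S}W_j(-g_j).$$
Both maximal values have the same conditional expectation in (13). The last sum has independent centered terms, each bounded by (12). Doing the same with $-g$, we get
$$\|\langle\phi,\mathsf Ag\rangle\|\le\tfrac12\langle g,\mathsf Ag\rangle+Cp\sqrt{U\,\#S/\nu}.\tag{14}$$

Let $G=\mathsf A^{-1}\delta_0$, so that $\phi_0=\langle\phi,\mathsf AG\rangle$. The maximum principle gives $0\le G\le8$. Write $|G|$ for its Euclidean norm. Put
$$\lambda_k=2^{-k}\max G,\qquad G^{(k)}=\min\{(G-\lambda_k)_+,\lambda_k\}.$$
The support of $G^{(k)}$ has at most $|G|^2/\lambda_k^2$ points. Since $G^{(k)}$ is a nondecreasing $1$-Lipschitz function of $G$ vanishing at zero,
$$\langle G^{(k)},\mathsf AG^{(k)}\rangle\le\langle G^{(k)},\mathsf AG\rangle\le\lambda_k.$$

Write $G=\sum_{k=1}^{k_0}G^{(k)}+G'$, where $G'=\min(G,\lambda_{k_0})$. Choose $k_0\le C\log n$ so that $\sum_j|(\mathsf AG')_j|\le1/4$. Apply (14) to $g=UG^{(k)}/(2k_0\lambda_k)$, rescale, and sum over $k$. This gives
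$$\|\phi_0\|\le\frac U2+\frac{Cp\,k_0^2\,|G|}{\sqrt{U\nu}},\qquad\text{whence}\qquad U\le\frac{4p}\nu+C\Big(\frac{|G|^2}\nu\Big)^{1/3}\log^2n.$$

By Parseval's identity, with frequencies $\kappa\in\mathbb Z^{d-1}\cap(-m/2,m/2]^{d-1}$,
$$\frac{|G|^2}\nu\le\frac Cn\sum_\kappa\Big(1+\frac{|\kappa|^2}m\Big)^{-2}\le\frac Cn\big(m^{(d-1)/2}+m^{d-3}\big)\log n.$$
By (11), this is at most $Cm^{-3}\log n$, and $1/\nu\le C/m$. Thus $U\le Cr_n\log^{7/3}n$. Finally, $\mathbb P(\max_j|\phi_j|>3U)\le m^{d-1}3^{-p}\le Cn^{-4}$. ∎

Fix $f\in\mathcal F$ and $t\in[\min f,\max f]$. The equation $f(w,\varphi^*(w))=t$ defines a periodic function $\varphi^*$ with values in $[0,1]$. Its first and second derivatives are bounded by $C$. Let $\varphi_j^*$ be its value at the center of $I_j$, so that $m|(L\varphi^*)_j|\le C/m$.

Let $N_j$ count the heights of the observations above $I_j$. Then $\hat\Omega_t=A_{\hat\varphi}$, where $\hat\varphi$ maximizes over $[0,1]^{\mathbb T}$
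$$\mathcal J(\varphi)=\sum_j\big(N_j(0,\varphi_j]/\nu-t\varphi_j\big)-\tfrac m2\langle\varphi,L\varphi\rangle.$$

Let $4r_n\log^3n\le\rho\le1$. We claim that, with probability at least $1-Cn^{-4}$,
$$\hat\varphi\le\varphi^*+\rho\quad\Longrightarrow\quad\hat\varphi\le\varphi^*+3\rho/4.\tag{15}$$

In column $j$, above height $\varphi_j^*+\rho/4$, we have $f\le t-\rho/6$. Except with probability $\exp(-cn\rho^2)$, the sample can be embedded in a Poisson process of intensity $(1+\rho/48)nf$. We can therefore arrange that $N_j\le\Pi_j$ above that height, with $\tau=t-\rho/8$.

Apply Lemma 4 with the origin of column $j$ moved to $o_j=\varphi_j^*+\rho/2$. It gives a maximizer $\zeta$ of
$$\mathcal K(\varphi)=\sum_j\big(\Pi_j(o_j,\varphi_j]/\nu-\tau\varphi_j\big)-\tfrac12\langle\varphi-o,\mathsf A(\varphi-o)\rangle$$
that satisfies $\varphi^*+\rho/4\le\zeta\le\varphi^*+3\rho/4$ with the required probability.

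Assume $\hat\varphi\le\varphi^*+\rho$. The vector $\hat\varphi\wedge\zeta$ lies in $[0,1]^{\mathbb T}$. Optimality, the domination of the counts, and submodularity of $\langle\varphi,L\varphi\rangle$ give
$$\begin{aligned}0&\ge\mathcal K(\hat\varphi\vee\zeta)-\mathcal K(\zeta)+\mathcal J(\hat\varphi\wedge\zeta)-\mathcal J(\hat\varphi)\\&\ge\Big(t-\tau-\frac\rho{16}-\frac Cm\Big)\sum_j(\hat\varphi_j-\zeta_j)_+.\end{aligned}$$
Here $\rho/16$ comes from the term $\frac18\mathrm{Id}$ in $\mathsf A$, and $C/m$ from $mLo$. The factor in parentheses is positive. Hence $\hat\varphi\le\zeta$, which proves (15).

The lower side is symmetric. Below height $\varphi_j^*-\rho/4$, the sample contains a Poisson process of rate $(t+\rho/8)\nu$. One takes $o=\varphi^*-\rho/2$ and exchanges $\vee$ and $\wedge$.

Starting from $\rho=1$ and iterating $O(\log n)$ times, we get $\max_j|\hat\varphi_j-\varphi_j^*|\le4r_n\log^3n$ with probability at least $1-Cn^{-3}$. On this event, $\hat\Omega_t\Delta\Omega_t^*$ has measure at most $Cr_n\log^3n$, and $|f-t|\le Cr_n\log^3n$ almost everywhere on it. On the complementary event, the loss is at most $2$. ∎

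### Proof of Theorem 3

*Lower bound.* Put $\varepsilon=n^{-1/d}+\max_{f\in\mathcal F_1}\mathcal R(\mathrm{pen}_{\mathcal G},f)^{1/2}$, which we may assume small. By (2), every set $\{x_j>v\}$ or $\{x_j<v\}$ is within measure $C\varepsilon$ of a member of $\mathcal G$.

Let $k=\lfloor c/\varepsilon\rfloor$, and choose such approximations for $v=0,1/k,\dots,1$. Let $Z$ be the union of the symmetric differences and of the grid hyperplanes. For $c$ small enough, $|Z|\le1/4$ and $k^d\le n$. Since $\mathcal G$ is a lattice, every union $B$ of grid cubes agrees outside $Z$ with some $A_B\in\mathcal G$.

Fix $f\in\mathcal F_1$. Let $B$ be the union of the cubes $I$ with $(F_n-F)(I\setminus Z)>0$. Condition on the observations outside $Z$ and on their indices. This determines $B$, and the remaining observations have law $F(\cdot\mid Z)$. Hence
$$\mathbb E(F_n-F)(A_B)\ge\sum_I\mathbb E\big((F_n-F)(I\setminus Z)\big)_+-n^{-1/2}.$$

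At least half of the cubes satisfy $k^{-d}/4\le F(I\setminus Z)\le1/2$. Each of these contributes at least $c\,(nk^d)^{-1/2}$, by Hölder's inequality and the second and fourth binomial moments. On the other hand, Lemma 1(iii) and (2) bound the left side by $C\varepsilon$. Thus $C\varepsilon\ge\sqrt{k^d/n}$, which gives $\varepsilon\ge cn^{-1/(d+2)}$. Since $n^{-1/d}$ is of smaller order, the bound follows.

*Upper bound.* Put $\eta=n^{-1/(d+2)}$. The histogram $\hat f$ on the stated partition satisfies $\mathbb E|\hat f(x)-f(x)|^4\le C\eta^4$. On $\hat\Omega_t\Delta\Omega_t^*$ we have $|\hat f-f|\ge|f-t|$. The expected loss is therefore at most
$$\int|f-t|\,\min\{1,\ C\eta^4/|f-t|^4\}\le C\eta^2.\qquad∎$$
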